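# Markov bases of typical contingency tables given conditionals: a limit law and the number of moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov basis for contingency tables with given conditional frequencies and sample size consists of moves that fix the hidden margin and moves that change it. If the conditioning variable has $J$ levels, at least $J-1$ moves of the second kind are needed. Slavković, Zhu and Petrović (2014) conjectured that $J-1$ suffice.

We ask how many are needed when the table comes from a large multinomial sample. We show that this number has a limit law which depends only on $J$, and that as $J$ grows the law concentrates at $(1+o(1))\binom{2J-3}{J-1}$. With probability tending to one, every one of these moves changes all $J$ marginal counts. More generally, for fixed $k$ the $k$th Betti number of the associated toric ring concentrates at $\frac1{k+1}\binom{(k+1)(J-1)}{J-1}$. We also find the distribution of the degrees of the moves.

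## 1. Introduction

Slavković, Zhu and Petrović (2014) describe the set of contingency tables that share a sample size and an array of conditional frequencies. Such sets arise in disclosure limitation, when an agency publishes rates in place of counts; see also Wright and Smucker (2013). They show that the possible margins correspond to the solutions of one linear Diophantine equation. A Markov basis, in the sense of Diaconis and Sturmfels (1998), therefore splits into moves that fix the margin and moves that come from this equation. Their Conjectures 3.3 and 3.4 predict that the second set is as small as linear algebra allows.

The prediction fails for particular equations. Three unknowns can require three moves (Herzog, 1970), and four unknowns can require arbitrarily many (Bresinsky, 1975). Such examples do not say what happens for data, so we consider the following question.

**Problem 1.1.** *How many moves does a minimal Markov basis given conditionals contain, when the conditionals are those of a typical table with a large sample size?*

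Let $A$, $B$ and $C$ be categorical variables with $I\ge2$, $J\ge3$ and $K\ge1$ levels. Let $(s_{ij\ell})$ be a table with total $N$, and put $c_{ij}=s_{ij+}/s_{+j+}$. The least common denominator of $c_{1j},\dots,c_{Ij}$ is
$$m_j=s_{+j+}/g_j,\qquad g_j=\gcd(s_{1j+},\dots,s_{Ij+}).$$
The $B$ margins consistent with $(c_{ij})$ and $N$ are the vectors $(m_jx_j)_j$, where $x$ is a positive integer solution of
$$m_1x_1+\dots+m_Jx_J=N. \tag{1}$$
Let $M$ be the matrix of the linear constraints on the table, namely the total and the equations $s_{ij+}=c_{ij}s_{+j+}$.

A *Markov basis* of a matrix is a set of integer kernel vectors, counted up to sign, that connects the nonnegative integer solutions for every right-hand side. Write $\mu(m)$ for the size of a minimal Markov basis of the row $m=(m_1,\dots,m_J)$. Write $\beta_k(m)$ for the $k$th Betti number of $\mathbb C[y_1,\dots,y_J]/I_m$, where $I_m$ is the toric ideal of $m$. Thus $\beta_1=\mu$. Throughout, $n=J-1$.

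Under $P_p$ the table is multinomial with sample size $N$ and cell probabilities $p$. We write $dp$ for the uniform probability measure on the simplex of all $p$. For a density $\pi$ we put $P_\pi=\int P_p\,\pi(p)\,dp$. When $\pi=1$, all tables with total $N$ are equally likely. We ignore the event that some $s_{+j+}$ vanishes, since its probability tends to zero.

We solve Problem 1.1 in two steps. Theorem 2.3 shows that the rescaled kernel of (1) converges to a Haar random lattice. Theorem 2.4, the main result, counts the faces of the Scarf complex of such a lattice in high dimension. These theorems have three consequences: (1) a limit law for the size of the Markov basis (Corollary 3.2), (2) the asymptotic value $\binom{2J-3}{J-1}$ for $\mu(m)$, with its analogue for higher Betti numbers (Corollary 3.3), and (3) an exponential law for the normalized degrees of the moves (Corollary 3.4). Section 4 gives examples and Section 5 concludes. The two theorems are proved in Appendix A.

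## 2. The Space of Moves for a Typical Table

Much is known about extremal values of $\mu(m)$ and $\beta_k(m)$; see the survey of Moscariello and Sammartano (2024). Average behavior has been studied for random monomial ideals (De Loera et al., 2019) and for other invariants of semigroups with a random number of generators (De Loera, O'Neill and Wilburne, 2018).

The work closest to ours concerns the Frobenius number of $m$. Marklof (2010) found its limit law through the space of lattices, and Strömbergsson (2012) studied that law as the dimension grows. We take limits in the same order. We are not aware of an earlier limit law or asymptotic formula for $\mu(m)$ with $J\ge4$.

### 2.1. Moves and empty simplices

The material of this subsection is essentially due to Scarf (1986), Bárány and Scarf (1998), and Peeva and Sturmfels (1998).

Let $H=\{y\in\mathbb R^J:\sum y_j=0\}$, with the norm $\|y\|=\sum y_j^+$. We identify $H$ with $\mathbb R^n$, and measure volume, by dropping the last coordinate. For $b\in\mathbb R^J$ put
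$$\Delta(b)=\{y\in H:y\le b\},\qquad \Delta^\circ(b)=\{y\in H:y_j<b_j\text{ for all }j\}.$$
The *size* of this simplex is $|b|=\sum b_j$. If $|b|\ge0$, it has volume $|b|^n/n!$ and diameter $|b|$. With $\wedge$ and $\vee$ denoting coordinatewise minimum and maximum, we have $\Delta(b)\cap\Delta(b')=\Delta(b\wedge b')$ and
$$|b\wedge b'|+|b\vee b'|=|b|+|b'|,\qquad |b\wedge(b+y)|=|b|-\|y\|\quad(y\in H). \tag{2}$$

For a finite nonempty $F\subset H$, let $b_F$ be its coordinatewise maximum and $\Delta_F=\Delta(b_F)$. Write $z(F)$ and $t(F)$ for the size and volume of $\Delta_F$.

A subset $F$ of a lattice $\Lambda\subset H$ is a *face* if $\Delta_F^\circ\cap\Lambda=\emptyset$. Let $f_k(\Lambda;\tau)$ be the number of translation classes of faces with $k+1$ points and $t(F)\le\tau$, and put $f_k(\Lambda)=f_k(\Lambda;\infty)$. The covering radius
$$\rho(\Lambda)=\sup\{|b|:\Delta^\circ(b)\cap\Lambda=\emptyset\}$$
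is finite and continuous in $\Lambda$. We call $\Lambda$ *generic* if no nonzero vector in it of norm at most $\rho(\Lambda)$ has a zero coordinate.

Let $\mathcal X$ be the space of lattices of covolume one in $H$, and let $\sigma$ be its invariant (Haar) probability measure. Write $[\Lambda]$ for the dilate of $\Lambda$ in $\mathcal X$. Put
$$L(m)=\{v\in\mathbb Z^J:m\cdot v=0\},\qquad \Lambda(m)=[\operatorname{diag}(m)L(m)].$$
Before dilation, this lattice has covolume $\prod_j m_j/\gcd(m)$.

**Lemma 2.1.** *Suppose $\Lambda(m)$ is generic. Then $m$ has a unique minimal Markov basis. Its moves correspond to the two-point faces and have no zero coordinate. Moreover, $\beta_k(m)=f_k(\Lambda(m))$ for all $k\ge1$.*

*Proof.* The fiber of $x\in\mathbb N^J$ is $\{x-u:u\in L(m),\ u\le x\}$. After scaling, it is the set of points of $\Lambda(m)$ in a simplex $\Delta(b)$. If two such points $u,u'$ do not form a face, take a lattice point $u''\in\Delta^\circ_{\{u,u'\}}$. It lies in the same fiber, and its distances to $u$ and $u'$ are both less than $\|u-u'\|$. By induction on distance, the two-point faces connect every fiber. Their difference vectors have norm at most $\rho$, so they have no zero coordinate.

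Let $F$ be a face. Each lattice point of $\Delta_F$ attains some coordinate of $b_F$, while distinct lattice points of $\Delta_F$ differ in every coordinate. Hence $\Delta_F\cap\Lambda(m)=F$, and no other subset of the lattice has maximum $b_F$. In particular, a two-point face is an entire fiber, so its move belongs to every Markov basis. Conversely, if $F$ is not a face, adding or deleting a lattice point of $\Delta_F^\circ$ leaves $b_F$ unchanged.

The faces are thus exactly the finite subsets whose maximum is shared by no other subset; these form the *Scarf complex*. By Peeva and Sturmfels (1998, Theorem 4.2), if a lattice ideal is generated by binomials of full support, its Betti numbers count the translation classes of faces of this complex. ∎

**Lemma 2.2.** *Fix $\tau>0$. Almost every $\Lambda\in\mathcal X$ has a neighborhood of generic lattices on which $f_1,\dots,f_n$ and $f_1(\cdot\,;\tau)$ are constant.*

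*Proof.* By Siegel's mean value theorem, almost every $\Lambda$ has no nonzero vector $v$ with a zero coordinate or with $\|v\|^n/n!=\tau$. Take such a $\Lambda$, and let $T\in SL(H)$ be close to the identity. Then $z(TF)/z(F)$ is close to 1, uniformly over finite sets $F$ with at least two points. Also, $T$ preserves the coordinate signs of the finitely many vectors of $\Lambda$ of norm at most $\rho(\Lambda)+1$.

A point $u$ lies in $\Delta_F^\circ$ exactly when, for each $j$, some $v\in F$ has $(v-u)_j>0$. It follows that $T\Lambda$ is generic and that $F\mapsto TF$ is a bijection between faces. For two-point faces it also preserves the condition $t(F)\le\tau$. ∎

### 2.2. The lattice of a sampled table

For $m$ drawn uniformly from a large box, the equidistribution of $\Lambda(m)$ underlies Marklof (2010). Einsiedler et al. (2016) treat a related problem with one coordinate fixed. A sampled table differs in two ways: its margin varies only on the scale $\sqrt N$, and each marginal count is divided by a random $g_j$. The limit is nevertheless the same.

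**Theorem 2.3.** *Fix $I\ge2$, $J\ge3$ and $K\ge1$. For every compactly supported continuous function $\phi$ on $\mathcal X$,*
$$\lim_{N\to\infty}\int\Big|E_p\,\phi(\Lambda(m))-\int\phi\,d\sigma\Big|\,dp=0 .$$

The proof is in Appendix A.1.

### 2.3. Number of faces of a random lattice

**Theorem 2.4.** *Fix $k\ge1$ and $0<\tau\le\infty$, and let $\Lambda$ have law $\sigma$. As $n\to\infty$,*
$$\frac{f_k(\Lambda;\tau)}{\frac1{k+1}\binom{(k+1)n}{n}}\longrightarrow\frac1{(k-1)!}\int_0^\tau t^{k-1}e^{-t}\,dt\qquad\text{in probability.}$$
*In particular, $f_1(\Lambda)\big/\binom{2n-1}{n}\to1$ in probability.*

The proof is in Appendix A.2. The same gamma laws occur for empty balls in a Poisson process (Edelsbrunner, Nikitenko and Reitzner, 2017), and Rogers (1956) proved Poisson limits for a random lattice in a set of bounded volume. Here the vertices of a face range over a set of exponentially large volume, and the set that must be empty depends on them. We therefore condition on the vertices and apply Rogers' method to the quotient lattice.

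## 3. Implications for Markov bases

### 3.1. Number of moves

We first separate the moves that fix the margin.

**Lemma 3.1.** *A minimal Markov basis of $M$ has $(K-1)IJ+\mu(m)$ elements.*

*Proof.* The toric ideal of $M$ is homogeneous and contains the $(K-1)IJ$ independent linear forms $x_{ij\ell}-x_{ij1}$, $\ell>1$. Modulo these forms it is the ideal for $K=1$. So we may assume $K=1$.

The vector $a_j=(m_jc_{ij})_i$ has coprime integer entries. Hence the integer kernel of $M$ consists of the arrays with columns $v_ja_j$, where $v\in L(m)$. Write column $j$ of any nonnegative table as $x_ja_j+r_j$, with $r_j\ge0$ and the integer $x_j$ maximal. The remainders $r_j$ are constant on a fiber of $M$. The map to $x$ identifies that fiber with a fiber of $m$, compatibly with moves, and every fiber of $m$ occurs. ∎

**Corollary 3.2 (Limit law).** *Fix $I,J,K$, and let $\nu_J$ be the law of $(f_1,\dots,f_n)$ under $\sigma$. The total variation distance between $\nu_J$ and the $P_p$-law of $(\beta_1(m),\dots,\beta_n(m))$ tends to zero in $L^1(dp)$. In particular, the $P_\pi$-law converges to $\nu_J$ for every density $\pi$.*

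*With $P_\pi$-probability tending to one, the minimal Markov basis of $m$ is unique, each of its moves changes all $J$ marginal counts, and $\mu(m)\ge J$.*

*Proof.* Let $O_w$ be the interior of the set of generic lattices with $(f_1,\dots,f_n)=w$. By Lemma 2.2, these disjoint open sets have total measure one. Choose finitely many compactly supported continuous functions with $0\le\phi_w\le 1_{O_w}$ and $\sum_w\int\phi_w\,d\sigma>1-\varepsilon$. By Lemma 2.1, both the total variation distance and the probability that $\Lambda(m)$ is not generic are at most
$$\varepsilon+\sum_w\Big|E_p\,\phi_w(\Lambda(m))-\int\phi_w\,d\sigma\Big| .$$
Now apply Theorem 2.3. Bounded convergence gives the statements for $P_\pi$.

It remains to show $\mu(m)\ge J$ when $\Lambda(m)$ is generic. For each $j$, take a shortest lattice vector $v$ whose only positive coordinate is the $j$th. A lattice point in $\Delta^\circ_{\{0,v\}}$ would be a shorter such vector, so $\{0,v\}$ is a face. These $J$ vectors have no zero coordinates. Since $J\ge3$, they are distinct up to sign. ∎

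Thus, for every $J\ge3$, the conjectured value $J-1$ fails for almost all tables. The next result gives the correct value for large $J$.

**Corollary 3.3 (Typical size).** *For each $k\ge1$ and $\varepsilon>0$ there is a $J_0$ with the following property. For all $J\ge J_0$, $I\ge2$, $K\ge1$ and every density $\pi$,*
$$\liminf_{N\to\infty}P_\pi\left(\left|\frac{\beta_k(m)}{\frac1{k+1}\binom{(k+1)(J-1)}{J-1}}-1\right|\le\varepsilon\right)\ge1-\varepsilon .$$
*For $k=1$, this event says that a minimal Markov basis of $M$ has*
$$(K-1)IJ+(1+\eta)\binom{2J-3}{J-1}$$
*elements, with $|\eta|\le\varepsilon$.*

*Proof.* Combine Corollary 3.2, Theorem 2.4 with $\tau=\infty$, and Lemma 3.1. ∎

### 3.2. Degrees of moves

A move $v\in L(m)$ reassigns $\deg v=\sum_j m_jv_j^+$ individuals. The volume of its simplex in $\Lambda(m)$ is
$$t_v=\frac{(\deg v)^{J-1}\gcd(m)}{(J-1)!\,\prod_j m_j}. \tag{3}$$
This is also the approximate number of margins in Slavković, Zhu and Petrović (2014, Proposition 2.7), evaluated at sample size $\deg v$.

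**Corollary 3.4.** *(a) Fix $\tau,\varepsilon>0$. For all sufficiently large $J$, and all $I,K,\pi$, the following has limiting $P_\pi$-probability at least $1-\varepsilon$: the proportion of moves in the minimal Markov basis of $m$ with $t_v\le\tau$ is within $\varepsilon$ of $1-e^{-\tau}$.*

*(b) For fixed $I,J,K,\pi$, the smallest and largest degrees of these moves, divided by $N^{J/(J-1)}$, are bounded away from $0$ and $\infty$ in probability.*

*Proof.* For (a), append $f_1(\cdot\,;\tau)$ to the vector in the proof of Corollary 3.2, and apply Theorem 2.4.

For (b), the laws of $\Lambda(m)$ are tight by Theorem 2.3. The norm of a move in $\Lambda(m)$ lies between the length of a shortest vector and $\rho$, so it is of order one in probability. By (A.1) below, the $g_j$ and $\gcd(m)$ are bounded in probability. Hence the covolume $\prod_j m_j/\gcd(m)$ is of order $N^J$, and the degrees are of order $N^{J/n}$. ∎

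By (b), these moves are typically all too large to apply at the observed sample size. The observed fiber then contains only one margin. The moves are required because a Markov basis must connect the fibers for all sample sizes.

## 4. Examples

### 4.1. A $2\times3\times2$ table

Let $P(A=1\mid B=j)$ be $1/3$, $1/4$ and $2/5$, so that $m=(3,4,5)$. The minimal Markov basis of $m$ is
$$(-1,2,-1),\qquad(3,-1,-1),\qquad(-2,-1,2),$$
with degrees 8, 9 and 10. By Lemma 3.1, $M$ needs nine moves, one more than conjectured. Herzog (1970) showed that $\mu\le3$ whenever $J=3$. So by Corollary 3.2, almost all tables with $J=3$ have $\mu=3$.

### 4.2. Four or more levels

The conditionals $1/20$, $1/24$, $1/25$ and $1/31$ give $m=(20,24,25,31)$, an example from Peeva and Sturmfels (1998). Its seven moves have degrees 75, 80, 93, 96, 110, 112 and 122, and the values (3) range from 0.19 to 0.81. For $J=4$, seven is the least possible number when all moves have full support; see Katsabekis (2026) and the references there.

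The following table compares the conjectured count with the leading term in Corollary 3.3. That corollary is asymptotic and gives no error bound at these values of $J$.

| $J$ | 3 | 4 | 5 | 6 | 10 | 15 |
|---|---|---|---|---|---|---|
| $J-1$ | 2 | 3 | 4 | 5 | 9 | 14 |
| $\binom{2J-3}{J-1}$ | 3 | 10 | 35 | 126 | 24,310 | 20,058,300 |

## 5. Conclusions

For a typical large sample, the number of margin-changing moves in a Markov basis given conditionals is of order $4^J/\sqrt J$. Its limit law does not depend on $I$, on $K$, or on the density of the cell probabilities. Computing the whole basis therefore produces exponentially many moves that do not act on the observed fiber. For a single table it is better to solve (1) directly.

Three questions remain open. We let $N\to\infty$ before $J\to\infty$, and we do not know how fast $J$ may grow with $N$. Theorem 2.3 holds in mean over $p$ and makes no claim for an individual $p$, such as a balanced design. Finally, Theorem 2.4 keeps $k$ fixed, so it does not give the growth of the last Betti number.

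## Appendix A. Proofs

### A.1. Proof of Theorem 2.3

In this subsection $n\ge2$ is fixed. For $a\in\mathbb Z^n$ let
$$\Lambda_{a,N}=[\{x\in\mathbb Z^n:a\cdot x\equiv0\bmod N\}].$$
We use two known results.

* **Equidistribution of Hecke points** (Clozel, Oh and Ullmo, 2001; Eskin and Oh, 2006). A uniformly chosen sublattice of $\mathbb Z^n$ with cyclic quotient of order $l$, dilated to covolume one, converges in law to $\sigma$ as $l\to\infty$.
* **Moore's ergodicity theorem** (Moore, 1966). Every unbounded subgroup of $SL_n(\mathbb R)$ acts ergodically on $(\mathcal X,\sigma)$.

Let $a$ be uniform in $(\mathbb Z/N)^n$. Its order $l$ tends to infinity in probability. Given $l$, the sublattice is uniform among those with cyclic quotient of order $l$, because $SL_n(\mathbb Z)$ acts transitively on them. So $\Lambda_{a,N}$ converges in law to $\sigma$. We need a local version of this fact.

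**Lemma A.1.** *Let $\psi$ be bounded and continuous on $\mathcal X$ with $\int\psi\,d\sigma=0$, and let $q\ge1$ be an integer. Put*
$$F(a)=\psi(\Lambda_{a,N}),\qquad F_R(a)=R^{-n}\sum_{x\in\{1,\dots,R\}^n}F(a+qx).$$
*Then, for $a$ uniform in $(\mathbb Z/N)^n$, we have $\limsup_N E|F_R(a)|^2\le2\|\psi\|_\infty^2/R$.*

*Proof.* Write $\mathrm e(x)=e^{2\pi ix}$ and $F(a)=\sum_\xi\hat F(\xi)\,\mathrm e(\xi\cdot a)$, where $\xi\in(N^{-1}\mathbb Z/\mathbb Z)^n$.

First fix $\xi$, of order $l$. We claim that $\hat F(\xi)\to0$ as $N\to\infty$ through multiples of $l$. For $\xi=0$ this is the convergence just noted. For $\xi\ne0$, consider the complex measures $E[\mathrm e(-\xi\cdot a)\,\delta_{\Lambda_{a,N}}]$. They have total mass zero and are dominated by the laws of $\Lambda_{a,N}$. They are invariant under the matrices $\gamma\in SL_n(\mathbb Z)$ congruent to the identity modulo $l$, since $\gamma\Lambda_{a,N}=\Lambda_{\gamma^{-T}a,N}$. Every weak limit therefore has a bounded invariant density with respect to $\sigma$, with integral zero. By Moore's theorem this density vanishes, which proves the claim.

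Next, $F(ua)=F(a)$ for each unit $u$ modulo $N$, so $\hat F(u\xi)=\hat F(\xi)$. Passing to $F_R$ multiplies $\hat F(\xi)$ by $\prod_iD(\xi_i)$, where
$$D(\theta)=R^{-1}\sum_{x=1}^R\mathrm e(qx\theta),\qquad |D|\le1,\qquad \int_0^1|D|^2=1/R.$$
The reduced fractions with denominator $l$ equidistribute modulo one as $l\to\infty$. So there is an $l_0$ such that the average of $|D|^2$ over them is at most $2/R$ for $l>l_0$.

If $\xi$ has order greater than $l_0^n$, some coordinate $\xi_i$ has order $l>l_0$. For a uniform unit $u$, the point $u\xi_i$ is uniform among the reduced fractions with denominator $l$. Averaging over $u$ and using Parseval's identity, these $\xi$ contribute at most $2\|\psi\|_\infty^2/R$ to $E|F_R|^2$. The finitely many other $\xi$ contribute $o(1)$, by the claim. ∎

*Proof of Theorem 2.3.* The vector $m$ depends only on the $[AB]$ margin, and $(p_{ij+})$ has a bounded density. So we may assume $K=1$.

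*Step 1: common divisors.* Let $\bar P=\int P_p\,dp$. This is the uniform law on the $\binom{N+IJ-1}{IJ-1}$ tables. At most $(N+1)^{(I-1)J}$ tables have given column totals. At most $(N/l+1)^I(N+1)^{IJ-I-1}$ have column $j$ divisible by $l$. Hence, for $1\le l\le N$,
$$\bar P(\text{given column totals})=O(N^{-n}),\qquad \bar P(l\mid g_j)=O(l^{-I}),\qquad \bar P(l\mid\gcd(m))=O(l^{-n}). \tag{A.1}$$
The third estimate follows from the first, since $\gcd(m)$ divides every column total.

Take $q=Q!$, and set
$$g'_j=\gcd(q,s_{1j},\dots,s_{Ij}),\qquad m'_j=s_{+j}/g'_j .$$
Since $I\ge2$, (A.1) gives $\bar P(m'\neq m)=O(1/Q)$. Put $\bar\phi=\phi-\int\phi\,d\sigma$. It suffices to prove, for fixed $q$ and each fixed vector $g$ of divisors of $q$, that
$$\int\big|E_p[1_{\{g'=g\}}\,\bar\phi(\Lambda(m'))]\big|\,dp\to0. \tag{A.2}$$

*Step 2: a change of basis.* Let $d=\gcd(g)$. The event $\{g'=g\}$ is empty unless $N'=N/d$ is an integer. Choose $U\in GL_J(\mathbb Z)$ with last row $g/d$. On this event $Um'=(a,N')$ with $a\in\mathbb Z^n$, and
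$$L(m')=\{U^T(x,-a\cdot x/N'):x\in\mathbb Z^n,\ a\cdot x\equiv0\bmod N'\}.$$
Put $y=m'/N$. Then $\Lambda(m')=[T_y\Lambda_{a,N'}]$, where
$$T_yx=\operatorname{diag}(y)\,U^T(x,-a\cdot x/N').$$
Since $a/N'$ is a fixed linear function of $y$, the isomorphism $T_y:\mathbb R^n\to H$ depends only on $y$, and does so continuously.

Under $P_p$, on $\{g'=g\}$, the vector $y$ tends in probability to $y(p)=(p_{+j}/g_j)_j$. Because $\phi$ has compact support, $\bar\phi([T_y\,\cdot\,])$ is continuous in $y$ for the supremum norm. We may discard a set of $p$ of small measure and split the rest into finitely many pieces, on each of which $T_{y(p)}$ is close to a constant map $T$. Each function $\bar\phi([T\,\cdot\,])$ has mean zero. So (A.2) follows once we show
$$\int\big|E_p[1_{\{g'=g\}}F(a)]\big|\,dp\to0 \tag{A.3}$$
for $F(a)=\psi(\Lambda_{a,N'})$, with $\psi$ as in Lemma A.1.

*Step 3: local averaging.* For $x\in\mathbb Z^n$, let $w(x)$ be the array whose first row has entries $q\,g_j\,(U^{-1}(x,0))_j$ and whose other rows vanish. Its total is zero. Adding it to the table preserves $g'$ and, on $\{g'=g\}$, replaces $a$ by $a+qx$.

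For strictly positive $p$, the ratio $P_p(s+w(x))/P_p(s)$ tends to 1 uniformly over tables $s$ within $N^{2/3}$ of $Np$. So this shift changes the law by $o(1)$ in total variation. By bounded convergence, we may replace $F$ by $F_R$ in (A.3) at a cost of $o(1)$, for any fixed $R$.

Finally, $a$ has entries $O(N)$ and determines the column totals. By (A.1), each residue class of $a$ modulo $N'$ has $\bar P$-probability $O(N^{-n})$. Lemma A.1 and the Cauchy–Schwarz inequality now bound the upper limit in (A.3) by $O(R^{-1/2})$. Let $R\to\infty$. ∎

### A.2. Proof of Theorem 2.4

Now $k$ is fixed and $n\to\infty$. A quantity is *negligible* if it is $O(e^{-cn})$ for some $c>0$, with constants depending only on the fixed parameters. A negligible quantity times a power of $n$ is negligible.

For $V=(v_1,\dots,v_r)\in H^r$, let $\Delta_V$, $z(V)$ and $t(V)$ refer to the set $\{0,v_1,\dots,v_r\}$. Let $\Gamma_V$ be the group generated by $V$, and write $c\cdot V=\sum c_iv_i$. A tuple in $\Lambda$ is *primitive* if it extends to a basis of $\Lambda$.

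We use three known results. In the first two, $1\le r\le n-2$ and $\Phi\ge0$ is measurable.

**Mean values** (Siegel, 1945; Rogers, 1955). Summing over linearly independent tuples,
$$E\sum_{V\in\Lambda^r\text{ independent}}\Phi(V)=\int_{H^r}\Phi(V)\,dV. \tag{A.4}$$

**Conditioning on a primitive tuple.** Given an independent tuple $V$, choose volume-preserving linear coordinates in which $v_i=e_i$. Let $\Lambda'$ be a Haar random lattice in $\mathbb R^{n-r}$, and let $\theta:\Lambda'\to\mathbb R^r/\mathbb Z^r$ be a uniformly random homomorphism. Let $P_V$ be the law of the lattice $\{(x,u):u\in\Lambda',\ x\in\theta(u)\}$. Then
$$E\sum_{V\in\Lambda^r\text{ primitive}}\Phi(V,\Lambda)=\kappa_r\int_{H^r}E_V\Phi(V,\Lambda)\,dV,\qquad \kappa_r=\prod_{i=0}^{r-1}\zeta(n-i)^{-1}. \tag{A.5}$$
This is the unfolding behind Siegel's theorem, applied to the stabilizer of $(e_1,\dots,e_r)$ in $SL_n(\mathbb R)$. Note that $1-\kappa_r$ is negligible for fixed $r$.

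**Covering** (Ordentlich, Regev and Weiss, 2022, Theorem 1.2). There are absolute constants $c_1,\dots,c_4>0$ such that, for every convex body and every $x\in[c_3n^2,c_4n^3]$, the covering density of $\Lambda$ with respect to that body exceeds $x$ with probability less than $c_1e^{-c_2x/n^2}$. Define $z_*$ by $z_*^n/n!=n^3$. Applied to the reflected simplex, the theorem gives
$$P(\rho(\Lambda)\le z_*)\to1. \tag{A.6}$$

#### Volumes

Put $\omega_k=\binom{(k+1)n}{n}$. By Stirling's formula, $\omega_k$ equals $\lambda_k^n$ up to a power of $n$, where $\lambda_0=1$ and $\lambda_k=(k+1)^{k+1}/k^k$. The sequence $\lambda_k$ is strictly increasing, and $2(k+1)\le\lambda_k<e(k+1)$ for $k\ge1$.

The next identity is due to Schneider (1970). We include a proof because we also need (A.7).

**Lemma A.2.** *The set $\{V\in H^k:t(V)\le t\}$ has volume $\omega_kt^k$, and*
$$\int_{H^k}e^{-z(V)}\,dV=\frac{((k+1)n)!}{(n!)^{k+1}}. \tag{A.7}$$

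*Proof.* Parametrize $k+1$ points of a simplex of size $z$ as $x,x+v_1,\dots,x+v_k$. This gives
$$(z^n/n!)^{k+1}=\int_{H^k}\frac{(z-z(V))_+^n}{n!}\,dV.$$
Multiply by $e^{-z}$ and integrate over $z>0$ to obtain (A.7). By homogeneity, the left side of (A.7) is $(kn)!\operatorname{vol}\{z(V)\le1\}$. The volume formula follows by scaling. ∎

Let $D_k=\{V\in H^k:z(V)\le z_*\}$, which has volume $n^{3k}\omega_k$. Call a subgroup of $H$ *separated* if its nonzero vectors have norm at least $z_*/8$. Let $\mathcal S$ be the event that $\Lambda$ is separated. The ball of radius $z_*/8$ has volume
$$n^3\omega_18^{-n}\le n^32^{-n}, \tag{A.8}$$
so $P(\mathcal S)\to1$ by (A.4). By the usual packing bound, a separated group of rank $r$ has $O_r(1)$ points in any ball of radius $2z_*$.

An independent tuple $V\in H^r$ is *admissible* if all $\|v_i\|\le z_*$ and $\Gamma_V$ is separated. For admissible $V$ and $c\in\mathbb Z^r$,
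$$\|c\cdot V\|\le2z_*\quad\Longrightarrow\quad\max_i|c_i|\le16^r\,r!. \tag{A.9}$$
Indeed, by Minkowski's theorem the body $\{x\in\mathbb R^r:\|x\cdot V\|\le2z_*\}$ has volume at most $32^r$. It contains the convex hull of $\pm c$ and $\pm e_l$ $(l\ne i)$, which has volume $2^r|c_i|/r!$.

#### Exceptional tuples

Since $\lambda_{2k}<e(2k+1)<4(k+1)^2\le\lambda_k^2$, we can fix $0<\delta<1$ with
$$(1+\delta)^{2k}\lambda_{2k}<\lambda_k^2 .$$
Call $V\in D_k$ *good* if it is admissible and $\Delta_V^\circ\cap\Gamma_V=\emptyset$. Call $(V,W)\in D_k^2$ *good* if it is an admissible $2k$-tuple and $\Delta_V\cap(\Delta_W+\gamma)$ has size at most $(1-\delta)z_*$ for every $\gamma\in\Gamma_{(V,W)}$.

**Lemma A.3.** *For $\nu=1,2$, the elements of $D_k^\nu$ that are not good form a negligible fraction of its volume.*

*Proof. Admissibility.* Dependent tuples form a null set. Suppose an integer combination with coefficient vector $c\ne0$ has norm less than $z_*/8$. Replace a vector whose coefficient has largest absolute value by this combination. This linear substitution multiplies volume by $\|c\|_\infty^n$. By (A.8), the tuples in question have volume at most
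$$\|c\|_\infty^{-n}\,n^32^{-n}\operatorname{vol}(D_{k-1})\operatorname{vol}(D_k)^{\nu-1},$$
where $\operatorname{vol}(D_0)=1$. The sum of $\|c\|_\infty^{-n}$ over $c\neq0$ is bounded for large $n$. So we may restrict to admissible tuples.

*The case $\nu=1$.* If $c\cdot V\in\Delta_V^\circ$, then $c$ lies in a fixed finite set by (A.9). Fix $c$, and put $\xi^{(j)}=(v_{1j},\dots,v_{kj})$. The condition says that every $\xi^{(j)}$ lies in the cone
$$U_c=\{\xi\in\mathbb R^k:c\cdot\xi<\max(0,\xi_1,\dots,\xi_k)\}.$$
The complement of $U_c$ has nonempty interior. This is clear for $c\in\{0,e_1,\dots,e_k\}$. Any other integer $c$ is strictly separated by a hyperplane from the convex hull of these points, which gives the same conclusion.

Let
$$\chi(\xi)=\max(0,\xi_1,\dots,\xi_k)-\frac{\xi_1+\dots+\xi_k}{k+1}\ge0 .$$
Then $z(V)=\sum_{j=1}^J\chi(\xi^{(j)})$. Splitting $\mathbb R^k$ according to which of the $k+1$ entries is largest gives $\int e^{-\chi}=(k+1)^{k+1}$. Hence $\int_{U_c}e^{-\chi}=\vartheta(k+1)^{k+1}$ for some $\vartheta<1$ independent of $n$.

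The vectors $\xi^{(1)},\dots,\xi^{(n)}$ are coordinates on $H^k$. Dropping the factor with $j=J$, we get
$$\int_{\{c\cdot V\in\Delta_V^\circ\}}e^{-z(V)}\,dV\le\vartheta^n(k+1)^{(k+1)n}.$$
By Stirling's formula, this is a negligible fraction of (A.7). The set $\{c\cdot V\in\Delta^\circ_V\}$ is a cone, so it occupies the same fraction of $D_k$.

*The case $\nu=2$.* Suppose the overlap has size greater than $(1-\delta)z_*$ for $\gamma=c\cdot(V,W)$. By (2), the points $0$, $v_i$, $\gamma$ and $\gamma+w_i$ all lie in one simplex of size at most $(1+\delta)z_*$. In particular $\|\gamma\|\le2z_*$, so $c$ lies in a fixed finite set.

Fix $c$. The coefficient vectors $e_i$, $c$ and $c+e_{k+i}$ $(1\le i\le k)$ span $\mathbb R^{2k}$. Choose a basis among them. The corresponding $2k$-tuple has $z\le(1+\delta)z_*$. It is obtained from $(V,W)$ by a nonsingular integer matrix, which cannot decrease volume. By Lemma A.2, these pairs have volume at most $n^{6k}(1+\delta)^{2kn}\omega_{2k}$. By the choice of $\delta$, this is a negligible multiple of $\omega_k^2$. ∎

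**Lemma A.4.** *For $\nu=1,2$, let $Z_\nu$ count the tuples in $\Lambda^{\nu k}\cap D_k^\nu$ that are not both primitive and good. Then $E[1_{\mathcal S}Z_\nu]/\omega_k^\nu$ is negligible.*

*Proof.* By (A.4) and (A.5), the expected number of independent tuples that are not primitive is $(1-\kappa_{\nu k})\operatorname{vol}(D_k)^\nu$. Independent tuples that are not good are handled by (A.4) and Lemma A.3.

From a dependent tuple, select a maximal independent subtuple. On $\mathcal S$, the packing bound leaves $O(1)$ choices for the other vectors. The subtuple lies in $D_r$ with $r<k$ if $\nu=1$, and in $D_r\times D_{r'}$ with $r,r'\le k$ and $r+r'<2k$ if $\nu=2$. By (A.4), the expected count is $O(n^{6k}\omega_{k-1}\omega_k^{\nu-1})$. Finally, $\omega_{k-1}/\omega_k$ is negligible. ∎

#### Conditional probability of an empty simplex

The following estimate is essentially that of Rogers (1956).

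**Lemma A.5.** *Fix $h\ge2$. Let $\Omega=-\Omega\subset\mathbb R^d$ be a Borel set of volume $w$, and let $\Lambda'$ be a Haar random lattice in $\mathbb R^d$. For large $d$, the expected number of linearly dependent $h$-tuples of nonzero points $u_i\in\Lambda'\cap\Omega$, with $u_i\ne\pm u_l$ for $i\neq l$, is $O_h\big((1+w)^h(3/4)^{d/2}\big)$.*

*Proof.* After reordering, $u_1,\dots,u_s$ are independent and $u_{s+i}=\sum_l\alpha_{il}u_l$ for a rational matrix $\alpha$. Let $q$ be the least common denominator of its entries, and put $Q=\max(q,\max|q\alpha_{il}|)$.

Write $\{x\in\mathbb Z^s:\alpha x\text{ is integral}\}=G\mathbb Z^s$. Then $|\det G|\ge q$. The possible tuples $(u_1,\dots,u_s)$ are the images under $G$ of independent $s$-tuples in $\Lambda'$. By (A.4), the expected count for this $\alpha$ is
$$|\det G|^{-d}\operatorname{vol}\Big\{u\in\Omega^s:\sum_l\alpha_{il}u_l\in\Omega\text{ for all }i\Big\}\le q^{-d}w^s\min\big(1,(\max|\alpha_{il}|)^{-d}\big)=w^sQ^{-d}.$$
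At most $(2Q+1)^{h^2}$ matrices have a given $Q$. Those with $Q\ge2$ therefore contribute $O(w^s2^{-d})$.

If $Q=1$, the first row of $\alpha$ has at least two entries equal to $\pm1$, because $u_{s+1}\ne0,\pm u_l$. The sharp Young inequality with all three exponents $3/2$ (Beckner, 1975; Brascamp and Lieb, 1976) gives
$$\iint1_\Omega(x)1_\Omega(y)1_\Omega(x+y+a)\,dx\,dy\le(3/4)^{d/2}w^2\qquad(a\in\mathbb R^d).$$
So each such matrix contributes at most $(3/4)^{d/2}w^s$. ∎

**Lemma A.6.** *Let $V$ be an admissible $r$-tuple with $r\le2k$, and put $\Gamma=\Gamma_V$. Take one or two simplices $\Delta_i=\Delta(b_i)$ of size at most $z_*$, whose volumes sum to $t$. If there are two, assume that $\Delta_1\cap(\Delta_2+\gamma)$ has size at most $(1-\delta)z_*$ for all $\gamma\in\Gamma$. Let $\mathcal E$ be the event that no point of $\Lambda\setminus\Gamma$ lies in any $\Delta_i^\circ$. Then, uniformly in these data:*

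*(a) $P_V(\mathcal E)=e^{-t}+o(1)$ for bounded $t$;*

*(b) $P_V(\mathcal E)=O(t^{-k-1})$ for $t\ge1$.*

*Proof.* Let $Y$ be the image of $\bigcup_i\Delta_i^\circ$ in $H/\Gamma=(\mathbb R^r/\mathbb Z^r)\times\mathbb R^{n-r}$. We need three geometric facts.

First, $t-\operatorname{vol}Y$ is negligible. It is at most the total volume of the overlaps $\Delta_i\cap(\Delta_l+\gamma)$ with $i\ne l$ or $\gamma\ne0$. By the packing bound, only $O(1)$ of these are nonempty. For $i=l$ their size is at most $7z_*/8$, by (2). For $i\ne l$ it is at most $(1-\delta)z_*$. In both cases the volume is negligible.

Second, $\operatorname{vol}(Y\cap-Y)$ is negligible. It is at most the total volume of $O(1)$ nonempty sets $\Delta_i\cap(\gamma-\Delta_l)$. Each of these is the intersection of $H$ with a box whose side lengths sum to at most $2z_*$. Its volume is at most the product of the first $n$ side lengths, and hence at most
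$$(2z_*/n)^n=n^32^nn!/n^n .$$
This is negligible because $2<e$.

Third, the projection of $Y$ to $\mathbb R^{n-r}$ has volume $O(n^{r+3})$. To see this, let $\Pi=\{\sum x_iv_i:0\le x_i\le1/n\}$. The set $\Delta_i+\Pi$ lies in a simplex of size $z_*(1+r/n)$, so its volume is at most $e^rn^3$. Above each point of the projection of $\Delta_i$ it contains a translate of $\Pi$, of $r$-dimensional volume $n^{-r}$. The bound follows by Fubini's theorem.

Now let $Y_0=Y\setminus(-Y)$, and let $Z$ count the nonzero $u\in\Lambda'$ with $(\theta(u),u)\in Y_0$. For linearly independent $u_1,\dots,u_h$, the values $\theta(u_i)$ are independent and uniform. In particular, by (A.4), the expected number of nonzero points of $\Lambda/\Gamma$ in any Borel set equals its volume. So $P_V(\mathcal E)$ and $P_V(Z=0)$ differ by a negligible amount.

For fixed $h$, consider the factorial moment $E_V[Z(Z-1)\cdots(Z-h+1)]$. Independent tuples contribute $(\operatorname{vol}Y_0)^h$. No counted tuple contains both $u$ and $-u$, because $Y_0\cap-Y_0=\emptyset$. We can therefore apply Lemma A.5, with $\Omega$ the union of the projection of $Y$ and its negative. By the third fact, dependent tuples contribute a negligible amount. Since $t\le2n^3$,
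$$E_V[Z(Z-1)\cdots(Z-h+1)]=t^h+\text{negligible}.$$

The Bonferroni inequalities now give (a). For (b), $E_V(Z-t)^{2k+2}$ differs negligibly from the corresponding central moment of a Poisson variable with mean $t$. That moment is $O(t^{k+1})$ for $t\ge1$. Markov's inequality gives $P_V(Z=0)=O(t^{-k-1})$, and $\mathcal E\subset\{Z=0\}$. ∎

#### Completion of the proof

Let $X_\tau$ be $1_{\mathcal S}$ times the number of $V\in\Lambda^k\cap D_k$ such that $\{0,v_1,\dots,v_k\}$ is a face with $k+1$ points and $t(V)\le\tau$. By (A.6) and (A.8), with probability tending to one,
$$X_\tau=(k+1)!\,f_k(\Lambda;\tau)\qquad\text{for all }\tau\le\infty. \tag{A.10}$$
Put $G(\tau)=\int_0^\tau kt^{k-1}e^{-t}\,dt$.

Suppose first that $\tau<\infty$. By Lemma A.4, only primitive good tuples matter in $EX_\tau$, up to an error $o(\omega_k)$. For good $V$, being a face is exactly the event $\mathcal E$ for the simplex $\Delta_V$. Also $P_V(\mathcal S^c)$ is at most the volume in (A.8), since a short vector must lie outside $\Gamma_V$. Thus (A.5) and Lemmas A.2, A.3 and A.6(a) give
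$$EX_\tau=\int_{\{t(V)\le\tau\}}e^{-t(V)}\,dV+o(\omega_k)=(G(\tau)+o(1))\,\omega_k .$$

Similarly, only primitive good pairs matter in $EX_\tau^2$, up to $o(\omega_k^2)$. Apply (A.5) with $r=2k$, and Lemma A.6(a) to $\Delta_V$ and $\Delta_W$. This gives
$$EX_\tau^2\le\iint_{\{t(V),\,t(W)\le\tau\}}e^{-t(V)-t(W)}\,dV\,dW+o(\omega_k^2)=(G(\tau)^2+o(1))\,\omega_k^2 .$$
By Chebyshev's inequality, $X_\tau/\omega_k\to G(\tau)$ in probability.

Finally, for $\tau\ge1$, (A.5) and Lemmas A.2, A.4 and A.6(b) give
$$\frac{E(X_\infty-X_\tau)}{\omega_k}\le O\Big(\int_\tau^\infty t^{k-1}\,t^{-k-1}\,dt\Big)+o(1)=O(1/\tau)+o(1).$$
Letting $n\to\infty$ and then $\tau\to\infty$ shows that $X_\infty/\omega_k\to G(\infty)=k!$ in probability. By (A.10), in every case
$$\frac{(k+1)f_k(\Lambda;\tau)}{\omega_k}\longrightarrow\frac{G(\tau)}{k!}=\frac1{(k-1)!}\int_0^\tau t^{k-1}e^{-t}\,dt .$$
This proves Theorem 2.4. ∎
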